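# The best algebraic connectivity of large leafless graphs of average degree below three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize algebraic connectivity over graphs with minimum degree at least two and average degree at most $d=2+p$, where $0<p<1$. For every such $d$ and all large orders, the maximum is exactly $2-2\cos(\pi/\ell)$ with $\ell=\lceil d/(d-2)\rceil$. We then require the maximum degree to stay bounded as the graph grows. We give a random model and prove that it is asymptotically optimal in this class when $p$ is sufficiently small. The optimum is then $\frac{\pi^2p^2}{4}(1-2\sqrt{2p}+O(p))$. Finally, we construct small-world networks with degrees 2 and 3 that reach $\frac{\pi^2p^2}{4}(1-O(\sqrt p))$. Thus, as $p\to0$, Kolokolnikov's value $p^2/4$ for these degrees can be improved by the factor $\pi^2$, and by no more.

## 1. Introduction

The algebraic connectivity (AC) $\mu(G)$ is the second smallest eigenvalue of the Laplacian $L$ of a graph $G$ [2]. Our graphs are simple, with $n$ vertices and $m$ edges.

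Kolokolnikov [1] asked how large the AC can be at a given average degree $d$ as $n\to\infty$. For $d=2+p$ with $0<p<1$, no regular graph is available, and he proposed three random substitutes. One has degrees 2 and 3, and his formal computation for it gives $\mu\sim p^2/4$ as $p\to0$. The others are semi-regular bipartite graphs and a ring with random chords.

All three are *leafless*, meaning that the minimum degree is at least two. The restriction matters, since a star has $\mu=1$ with average degree below two. So we ask: *how large can the AC of a leafless graph be when $2<d<3$?*

A *thread* is a path, possibly closed, whose ends have degree at least three and whose $j\ge0$ interior vertices have degree two. A *theta graph* consists of two vertices joined by threads.

**Main Result 1.1.** *Fix $2<d<3$ and let $\ell=\lceil d/(d-2)\rceil$. For all sufficiently large $n$, the maximum AC of a leafless graph with $n$ vertices and average degree at most $d$ equals*
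$$2-2\cos(\pi/\ell).$$
*It is attained by a theta graph.*

The optimum is therefore a staircase in $d$, of size $\frac{\pi^2p^2}{4}(1+O(p))$. Theta graphs have two vertices of degree proportional to $n$, whereas the models of [1] have bounded degree. To compare with those models, define
$$\mu_{\rm bd}(d)=\sup_\Delta\ \limsup_{n\to\infty}\ \max_G\mu(G),$$
where $G$ is leafless, with $n$ vertices, average degree at most $d$ and maximum degree at most $\Delta$.

**Random threaded model.** Take a random $k_0$-regular graph and a random $k_1$-regular graph on the same vertex set. Keep the edges of the first. Insert $j$ new vertices into every edge of the second.

For each integer $j\ge2/p$, let $\theta_j$ be the unique root in $(0,\pi/(j+1))$ of
$$\sin j\theta=\frac{pj}{2}\sin(j+1)\theta,$$
and put $\mu_*(d)=\max_j(2-2\cos\theta_j)$.

**Main Result 1.2.** *For every $2<d<3$, the random threaded model gives $\mu_{\rm bd}(d)\ge\mu_*(d)$. There is $p_0>0$ such that*
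$$\mu_{\rm bd}(2+p)=\mu_*(2+p)\qquad\text{for all }0<p<p_0 .$$
*Moreover, as $p\to0$,*
$$\mu_*(2+p)=\frac{\pi^2p^2}{4}\left(1-2\sqrt{2p}+O(p)\right).\tag{1}$$

Our proof gives no explicit value for $p_0$. The leading term of (1) can already be reached with degrees 2 and 3.

**Main Result 1.3.** *There is a constant $K$ such that, for every sufficiently small $p>0$, there are arbitrarily large graphs consisting of a ring and a matching, with average degree at most $2+p$ and*
$$\mu\ge\frac{\pi^2p^2}{4}\left(1-K\sqrt p\right).$$

By Main Result 1.2, both the constant $\pi^2/4$ and the order $\sqrt p$ of the loss are best possible. The table evaluates our formulas at three degrees covered by [1].

| $d$ | 2.4 | 2.5 | 8/3 |
|---|---|---|---|
| Model in [1] | $(2,3)$ bipartite | small world | $(2,4)$ bipartite |
| Its asymptotic AC | 0.035 | 0.052 | 0.091 |
| $\mu_*(d)$, approached with bounded degree | 0.102 | 0.143 | 0.216 |
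| Maximum over large leafless graphs | 0.268 | 0.382 | 0.586 |

The closest exact result we know is that $K_{2,n-2}$, itself a theta graph, maximizes AC among graphs with $2n-4$ edges. This was conjectured in [3] and proved in [4, 5], and for large $n$ in [6]. Lower bounds for subdivided expanders appear in [7].

For metric graphs, equilateral theta graphs maximize the spectral gap at given length and number of edges [8, 9]. The bound of [10] in terms of the cycle rank corresponds to $9\pi^2p^2/16$ in our normalization. The staircase and the correction in (1) are discrete effects: thread lengths are integers, and an edge cannot be made arbitrarily short.

For a ring with chords, the leading-order upper bound $\pi^2p^2/4$ already follows from interlacing, and asymptotically optimal chord placement is studied in [11]. The point of Main Result 1.3 is to achieve the optimal error order with chords that form a matching.

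Our upper bounds begin with the Alon–Boppana argument [12] and the Green function recursion on the universal cover (compare [13, 14]). We measure this recursion by a rounded version of the classical Prüfer angle. The main new ingredients are two inequalities at a single vertex, Lemmas 2.2 and 2.3.

## 2. Derivation of main results

We use Friedman's theorem [15]: for fixed $k\ge3$ and $\varepsilon>0$, the second largest adjacency eigenvalue of a random $k$-regular graph is at most $2\sqrt{k-1}+\varepsilon$ with probability tending to one.

**Threads.** For $0<\theta\le\pi/4$, write $\ell=\pi/\theta$ and $\nu=2-2\cos\theta$. Here $\ell$ need not be an integer. For $-1<t<\ell-1$, put
$$g(t)=\frac{\sin t\theta}{\sin(t+1)\theta},\qquad h(t)=1-g(t)=\frac\nu2+\sin\theta\cot(t+1)\theta .$$
Wherever the terms are defined,
$$g(t+1)=\frac1{2-\nu-g(t)},\qquad g(t)\,g(\ell-1-t)=1.\tag{2}$$
The function $g$ maps $[0,\ell-1)$ increasingly onto $[0,\infty)$. We call its inverse $t(x)$ the *level* of $x$. In particular $t(1)=(\ell-1)/2$. For an integer $j\ge1$, the recursion (2) shows that $g(j)$ increases from $j/(j+1)$ to $\infty$ as $\theta$ increases from $0$ to $\pi/(j+1)$.

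The block of $L-\nu I$ on $j$ consecutive vertices of degree two is positive definite exactly when $j<\ell-1$. In that case we may eliminate them by a Schur complement, which preserves the number of negative eigenvalues. The thread then contributes the following matrix at its two ends:
$$\begin{pmatrix}h(j)&-\sigma\\-\sigma&h(j)\end{pmatrix},\qquad \sigma=\frac{\sin\theta}{\sin(j+1)\theta}.$$
Its eigenvalues on $(1,1)$ and $(1,-1)$ are, respectively,
$$\frac\nu2-\sin\theta\tan\frac{(j+1)\theta}2,\qquad \frac\nu2+\sin\theta\cot\frac{(j+1)\theta}2.\tag{3}$$
To prove $\mu\ge\nu$, it suffices to show that the reduced matrix has at most one negative eigenvalue.

**Local solutions.** A *local solution* of degree $k\ge2$ is a list of *inputs* $x_1,\dots,x_k\ge0$ with
$$z:=\sum_i(1-x_i)-\nu>0 .$$
Its *outputs* are
$$y_i=\frac1{z+x_i}=\frac1{1-\nu+H_i},\qquad H_i=\sum_{j\ne i}(1-x_j).$$
An input is *light* if $x_i<1$ and *heavy* otherwise. At least one input is light. Since $x_iy_i<1$, (2) gives
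$$t(x_i)+t(y_i)<\ell-1.\tag{4}$$
If $H_i\le h(t)$, then $0<1/y_i\le2-\nu-g(t)$. Hence
$$H_i\le h(t)\quad\Longrightarrow\quad t(y_i)\ge t+1.\tag{5}$$
In particular, for $i\ne j$,
$$t(y_i)\ge t(x_j)+1\quad\text{if all inputs other than $x_i,x_j$ are heavy,}\tag{6}$$
with equality when $k=2$.

**Lemma 2.1.** *Fix $\theta$, $\varepsilon>0$ and a finite set $F\subset(0,\infty)$. Let $G$ be leafless, with average degree at most 3, $\mu(G)>\nu$ and $n$ large. Then there are numbers $x_{uv}\ge0$, one for each directed edge $u\to v$, such that all but $\varepsilon n$ vertices are good. Here $u$ is called good if its incoming numbers $x_{vu}$ form a local solution, and the output $y$ corresponding to each neighbour $v$ satisfies $x_{uv}\le y$ and $F\cap(x_{uv},y]=\emptyset$.*

*Proof.* Call a vertex set positive if its block of $L-\nu I$ is positive definite. Of two disjoint sets with no edge between them, at least one is positive, because $\mu(G)>\nu$.

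Choose large constants $D$ and $R$. Let $X$ be the set of vertices of degree above $D$. If some ball of radius $R$ in $G-X$ is not positive, add that ball and its neighbours to $X$. Now every ball of radius $R$ in $G-X$ is positive, and $|X|\le3n/D+D^{R+2}$.

Start from $x^0=0$. Set $x^{s+1}_{uv}=0$ for $u\in X$, and otherwise
$$x^{s+1}_{uv}=\Big(\deg u-\nu-\sum_{w\sim u,\ w\ne v}x^s_{wu}\Big)^{-1}.$$
We claim that for $s\le R$ the numbers entering any $u\notin X$ form a local solution. Let $f>0$ be the lowest eigenvector of the block on the ball about $u$, extended by zero. Then $(L-\nu I)f>0$ on the ball. Induction on $s$ gives
$$x^s_{wv}\le f(w)/f(v)$$
whenever $v$ is within distance $R-s$ of $u$ in $G-X$. Indeed, the case $w\in X$ is trivial, and otherwise the bounds at $w$ make the next denominator exceed $f(v)/f(w)$. Taking $v=u$ proves the claim.

Each $x^s_{uv}$ is nondecreasing in $s$, so it crosses each point of $F$ at most once. For some $s\le R$, at most $3n|F|/R$ crossings occur between steps $s$ and $s+1$. Take $x=x^s$. Every vertex outside $X$ with no crossing on an outgoing edge is good. ∎

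**Derivation of Main Result 1.1.** We start with the construction. Join two vertices by $q=\lceil(n-2)/(\ell-1)\rceil$ threads, each with between 1 and $\ell-1$ interior vertices. Then
$$m=n-2+q\le \frac{n\ell}{\ell-1}\le \frac{dn}2.$$
Eliminate the threads at any angle smaller than $\pi/\ell$. By (3), the reduced $2\times2$ matrix has eigenvalue at least $(q/2-1)\nu\ge0$ on $(1,-1)$. Letting the angle tend to $\pi/\ell$ gives $\mu\ge2-2\cos(\pi/\ell)$.

For the upper bound take $\theta=\pi/\ell$ and $N=\ell-2\ge2$. Round all levels down to multiples of $1/2$. By (4), the rounded levels $a,b$ of an input and its output satisfy $a+b\le N+\frac12$. Define
$$s(a,b)=\begin{cases}N+b-a,&a+b\le N,\\ N+\lfloor b\rfloor-\lfloor a\rfloor,&a+b=N+\frac12.\end{cases}$$
Then $0\le s\le2N$, the function $s$ is nondecreasing in $b$, and
$$s(a,b)+s(b,a)=2N,\qquad s(a,b+1)+s(b,a+1)=2N+2.\tag{7}$$

**Lemma 2.2.** *Every local solution satisfies $\sum_is(a_i,b_i)\ge2N+2$.*

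*Proof.* Let $r$ be the number of light inputs. If $r\le2$, choose two indices that include all the light ones, and apply (6), monotonicity and (7).

Let $r\ge3$. We keep only the light terms. For these, put $u_i=(N+1)/2-a_i\ge\frac12$, and let $U=\sum u_i$. Since $\nu/2=\sin\theta\tan(\theta/2)$,
$$h\left(\tfrac{N+1}2-u\right)=\sin\theta\left(\tan\tfrac\theta2+\tan(u-\tfrac12)\theta\right).$$
The tangent is superadditive on $[0,\pi/2)$, so this expression is superadditive on $\frac12\le u\le\frac{N+2}2$. By (5),
$$b_i\ge\tfrac{N+3}2-(U-u_i).\tag{8}$$
The bound is trivial if $U-u_i$ exceeds that range. There are three cases.

*Case $U=3/2$.* Then $r=3$, all $a_i=N/2$, and $b_i\ge N/2$. The sum is at least $3N\ge2N+2$.

*Case $2\le U\le N+1$.* Adding $a_i$ to the right side of (8) gives at most $N$. Thus $s(a_i,b_i)\ge N+1-U+2u_i$. The sum is at least $r(N+1-U)+2U\ge2N+2$.

*Case $U\ge N+3/2$.* Each term is at least $N-a_i=(N-1)/2+u_i$. This bound improves by $1/2$ if $H_i\le2=h(-\frac12)$, by (5). For $r=3$ the improvement always applies, and the sum is at least $3N/2+U\ge2N+2$.

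For $r\ge4$, the bound $r(N-1)/2+U$ suffices unless $(N,r,U)=(2,4,\frac72)$, when it falls short by $1/2$. In that case the three smallest $u_j$ are at most 1. The remaining index has $H_i\le3h(\frac12)=3(2-\sqrt2)<2$, which supplies the missing $1/2$. ∎

Suppose now that $\mu(G)>\nu$. Apply Lemma 2.1 with $F=\{g(\frac12),g(1),\dots,g(N+\frac12)\}$, and sum Lemma 2.2 over the good vertices. By (7) and $s\le 2N$, every edge contributes at most $2N$. Hence
$$\frac{2m}n\ge(1-\varepsilon)\frac{2(\ell-1)}{\ell-2}.$$
The choice of $\ell$ gives $d<2(\ell-1)/(\ell-2)$. For small $\varepsilon$ this is a contradiction. ∎

**Derivation of the lower bound in Main Result 1.2.** Fix $j\ge2/p$ and $\theta<\theta_j$, so that $g(j)<pj/2$. Choose a rational $\kappa\ge0$ with $g(j)<1+\kappa\le pj/2$, and set $k_0=\kappa k_1$. The threaded model has average degree
$$2+\frac{2(k_0+k_1-2)}{2+jk_1}<2+p.$$
Let $A_0,A_1$ be the two adjacency matrices. The reduced matrix is
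$$(k_0+k_1h(j)-\nu)I-A_0-\sigma A_1.$$
By Friedman's theorem, with high probability its restriction to $\mathbf 1^\perp$ is at least
$$k_1(1+\kappa-g(j))-\nu-2\sqrt{k_0}-2\sigma\sqrt{k_1}.$$
This is positive for large fixed $k_1$, so $\mu\ge\nu$. Now let $\theta\uparrow\theta_j$.

To obtain (1), put $C=2/p$, $\theta=\theta_j$ and $s=\ell-1-j$. Since $g(j)=j/C\ge1$, we have $s\theta<\pi/2$. Also $C\theta<\pi$. Therefore
$$j=C(\cos\theta+\sin\theta\cot s\theta)=C+C_1/s+O(1),$$
where $C_1=C\sin\theta/\theta=C+O(1/C)$. It follows that
$$\pi/\theta_j=C+C_1/s+s+O(1)\ge C+2\sqrt C-O(1).$$
For $j=\lceil C+\sqrt C\rceil$ we get $s=\sqrt C+O(1)$. So $\theta_*=\max_j\theta_j$ satisfies
$$\pi/\theta_*=C+2\sqrt C+O(1),\tag{9}$$
which gives (1). ∎

**Derivation of the upper bound in Main Result 1.2.** Let $\eta>0$ be a small absolute constant. In this part $\theta$ and $C$ are any parameters with
$$\theta<\eta,\qquad|C\theta-\pi|<\eta.\tag{10}$$
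We now round levels down to integers. For an input $x$ and an output $y$, write $a=\lfloor t(x)\rfloor$ and $b=\lfloor t(y)\rfloor$. A light input satisfies
$$a<\ell/2\le0.51C,\qquad a(1-x)\le x,\tag{11}$$
the second because $x\ge g(a)\ge a/(a+1)$. Put
$$A=y\big(C-2+x(b-a)\big),\qquad B=C(x+y)-2a,$$
and define the nonnegative *gain*
$$\gamma(x,y)=\begin{cases}b,&x\ge1,\\ \max(b,B),&x<1\le y,\\ \max(b,\min(A,B)),&x<1,\ y<1.\end{cases}$$

**Lemma 2.3.** *If $\eta$ is small enough, every local solution of degree at least three satisfies*
$$\sum_i\big(C(1-x_i)+\gamma_i\big)=C(z+\nu)+\sum_i\gamma_i\ge2C+2 .$$

*Proof.* We first record two estimates. Since $z+x_i=1/y_i$,
$$Cz+B_i=C(y_i+1/y_i)-2a_i\ge2C-2a_i.\tag{12}$$
Next, suppose that $q\ge1$ of the inputs other than $x_i$ are light, all of level at least $a$. Then
$$b_i\ge a/q-q.\tag{13}$$
This is trivial if the right side is negative. Otherwise, $q\cot\phi\le\cot(\phi/q)$ and $h'\le-\nu/2$ give $H_i\le qh(a)\le h((a+1)/q-q)$, and (5) applies.

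Let $r$ be the number of light inputs. If $r=1$, the light input $x_1$ has $y_1>1$, so $\gamma_1\ge B_1$. By (6), at least two other gains are at least $a_1+1$. The lemma follows from (12).

Suppose the lemma fails along a sequence with $\theta\to0$ and $C\theta\to\pi$. Then $r\ge2$ and eventually $z\le3$. Each light input has $y_i\ge1/4$, and so $\gamma_i\ge0.1C$ by (11). Hence $r$ is bounded.

Pass to a subsequence on which $r$ is constant and each light index has a fixed type:

- type A: $\gamma_i\ge A_i$ and $y_i<1$;
- type B: $\gamma_i\ge B_i$.

The outputs at light indices are bounded, by (12). Number the light indices first. We may assume that $z$, the light $x_i$ and their $y_i$ converge, and we denote the limits by the same letters. We may also assume $a_i/C\to\alpha_i$ and $b_i/C\to\beta_i$ for $i\le\max(r,3)$.

By (11), a light index has $\alpha_i\le\frac12$, and $\alpha_i=0$ unless $x_i=1$. Its gain divided by $C$ is asymptotically at least
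$$\Gamma_i=\begin{cases}y_i\big(1+x_i(\beta_i-\alpha_i)\big)&\text{in type A},\\ y_i+x_i-2\alpha_i&\text{in type B}.\end{cases}$$
In both types $\Gamma_i\ge y_i(1-\alpha_i)\ge\frac1{2(1+z)}$. We have a contradiction whenever $z+\sum\Gamma_i>2$. By (12) and $r\ge2$, this happens if a type B index has $x_i<1$. So every light index with $x_i<1$ has type A, and thus $y_i\le1$.

*Case $z>0$.* Let $q$ light indices have $x_i<1$. Their values $1-x_i$ sum to at least $z$, so $q\ge1$. If $q\ge2$, Cauchy–Schwarz shows that they contribute at least
$$\sum\frac1{z+x_i}\ge\frac{q^2}{q+(q-1)z}\ge\frac4{2+z}>2-z.$$
If $q=1$, call that index 1. Then $z+x_1\le1$ and $y_1\le1$, so $y_1=1$, $x_1=1-z$ and $\Gamma_1=1+(1-z)\beta_1$. For $r\ge3$, two further light indices contribute at least $1/(1+z)>1-z$. For $r=2$, (6) gives $\beta_1\ge\alpha_2$, while $\Gamma_2>(1-\alpha_2)(1-z)$. Each alternative is a contradiction.

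*Case $z=0$.* Now all light indices have $x_i=y_i=1$. So $\Gamma_i$ is either $1+\beta_i-\alpha_i$ or $2-2\alpha_i$.

If $r\ge4$, every $\Gamma_i$ is at least $\frac12$. One of these inequalities is strict, since either some $\alpha_i<\frac12$, or all $\beta_i>0$ by (13). So the sum exceeds 2.

If $r=3$, order the indices so that $\alpha_1\le\alpha_2\le\alpha_3$. By (13), all $\beta_i\ge\alpha_1/2$, and $\beta_1\ge\alpha_2/2$. Thus $\Gamma_i\ge1-\alpha_i+\alpha_1/2$, and the sum is at least $2+\alpha_1/2$. If $\alpha_1=0$, then $\Gamma_1\ge1+\alpha_2/2$, and the sum is at least $3-\alpha_2/2-\alpha_3>2$.

If $r=2$ and some index has type B, include the heavy gain $b_3$. By (6), the total is at least $3-\alpha_1-\alpha_2+\beta_3$. This exceeds 2, because $\beta_3\ge\min(\alpha_1,\alpha_2)/2$.

There remains $r=2$ with both indices of type A. Here we return to the values before the limit. Put $e_i=1-x_i\to0$, with $e_1\ge e_2$. Since $y_2\ge1/(1+e_1)$,
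$$z+y_1+y_2=(y_1+1/y_1)+(y_2-x_1)\ge2+\frac{e_1^2}{1+e_1}.$$
Since $z\le e_1+e_2$,
$$0\le x_2y_2-x_1y_1=z(e_1-e_2)y_1y_2\le e_1^2.$$
Using $b_1\ge a_2$, $b_2\ge a_1$ and (11), we obtain
$$Cz+A_1+A_2+b_3\ge2C+Ce_1^2\left(\frac1{1+e_1}-0.51\right)-4+b_3 .$$
Finally, $y_3\ge1/(1+2e_1)$, while $g(j)\to j/(j+1)<1$ for each fixed $j$. So $b_3\to\infty$, and the right side eventually exceeds $2C+2$. ∎

**Lemma 2.4.** *Assume (10), and that $i\le Cg(i)$ for all integers $0\le i<\ell-1$. Let $j\ge0$ be an integer. Let two input–output pairs $(x,y)$ and $(x',y')$ satisfy*
$$x\ge y',\quad x'\ge y,\quad a=b'+j,\quad a'=b+j.$$
*Then*
$$\big(C(1-x)+\gamma\big)+\big(C(1-x')+\gamma'\big)\le2(C-j).$$

*Proof.* We must show that $\gamma+\gamma'\le W:=C(x+x')-2j$. The hypothesis gives $a\le Cx$ and $a'\le Cx'$, so $b+b'\le W$. Also
$$B+b'\le C(x+x')-2a+b'\le W,$$
and likewise $B'+b\le W$. These bounds settle the case in which $\gamma=b$ or $\gamma'=b'$.

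Otherwise both inputs are light, and so both outputs are below 1. The bracket in $A$ is positive by (11). Hence
$$\gamma+\gamma'\le A+A'\le(C-2)(x+x')-2jxx'.$$
By (11) again, $j(1-xx')\le a(1-x)+a'(1-x')\le x+x'$. The last display is therefore at most $W$. ∎

We now sum the two lemmas. Let $p$ be small and take $\theta$ slightly larger than $\theta_*$. By (9), condition (10) holds with $C=2/p$. Moreover, $i<Cg(i)$ for each integer $1\le i<\ell-1$:

- if $i\ge C$, because $\theta>\theta_i$;
- if $i<C$ and $g(i)\ge1$, trivially;
- if $g(i)<1$, because $g(i)>i/(i+1)$ and $i+1\le C$.

These are finitely many strict inequalities. So we may decrease $C$ slightly below $2/p$ and keep all the hypotheses.

Let $G$ be a large leafless graph with maximum degree at most $\Delta$, average degree at most $2+p$ and $\mu(G)>\nu$. Constants in $O(\cdot)$ may now depend on $\Delta$, $\theta$ and $C$. By the first observation in the proof of Lemma 2.1, paths of degree-two vertices have bounded length. So $G$ decomposes into $E$ threads of bounded length and $V$ vertices of degree at least three. We have $E-V=m-n$, and the threads have $n-V$ interior vertices in total.

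Apply Lemma 2.1 with $\varepsilon<\nu$. Let $F$ contain 1, the positive values $g(i)$ at integers, and the multiples of $\varepsilon$ in $(0,\Delta+\varepsilon]$. A number entering a good vertex is less than $\Delta$. So on an edge between good vertices, $x_{uv}$ is within $\varepsilon$ of the true output, has the same rounded level, and lies on the same side of 1.

Call a thread clean if all its vertices, including its ends, are good. Passing an interior vertex of a clean thread raises the rounded level by exactly one. It does not lower the number itself, since $1/(2-\nu-x)\ge x+\nu$. Thus Lemma 2.4 applies to the numbers at the two ends of each clean thread.

At a vertex of degree at least three whose threads are all clean, Lemma 2.3 holds for these numbers with error $O(\varepsilon)$. Only $O(\varepsilon n)$ threads and vertices are exceptional, and each term $C(1-x)+\gamma$ at a good vertex is at least $-C\Delta$. Summing gives
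$$2CE-2(n-V)\ge(2C+2)V-O(\varepsilon n).$$
Equivalently, $2m/n\ge2+2/C-O(\varepsilon)$. Since $2/C>p$, this is a contradiction for small $\varepsilon$. Hence $\mu_{\rm bd}(d)\le\nu$, and we let $\theta\downarrow\theta_*$. ∎

**Derivation of Main Result 1.3.** Choose $r$ with $p^{-1/2}\le2^r<2p^{-1/2}$. By Friedman's theorem, there are arbitrarily large 4-regular graphs $Q$ with $\mu(Q)\ge1/2$. Let $Q$ have $M$ vertices, and orient it along an Euler tour.

Insert a new vertex into each arc. From this vertex, add an arc to the root of a new complete binary tree with $2^r-1$ vertices, oriented away from its root. The resulting digraph has $P=M(1+2^{r+1})$ vertices and $P+M$ arcs.

Replace each vertex $v$ by two vertices $v^-,v^+$ joined by a *chord*, and each arc $u\to v$ by the edge $u^+v^-$. Call this graph $H$. Its non-chord edges form a graph of maximum degree two. A cycle among them would require a vertex with two out-neighbours of in-degree two, and there is none. So they form $P-M$ disjoint paths, counting single vertices.

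Link these paths into one ring by $P-M$ threads, each with $j=\lceil(2/p)(1+2^{-r-1})\rceil$ interior vertices. The result $G$ is a ring with $P$ disjoint chords. It has $n\ge j(P-M)\ge2P/p$ vertices, so its average degree is at most $2+p$.

We claim that $\mu(H)\ge c\sqrt p$ for an absolute constant $c>0$. For $v\in Q$, consider $v^-$, $v^+$ and all vertices arising from the two arcs that leave $v$. They form a tree $T_v$ rooted at $v^-$, with $O(2^r)$ vertices. These trees partition the vertices of $H$. An edge at depth $i$ in $T_v$ has $O(2^{r-i/2})$ vertices below it.

Let $f$ be a function on $H$, and put $\mathcal E=f^{T}L_Hf$. Cauchy–Schwarz along the paths from the roots, with weight $2^{i/2}$ at depth $i$, gives
$$\sum_v\sum_{w\in T_v}\big(f(w)-f(v^-)\big)^2=O(2^r)\,\mathcal E .$$
Each edge of $Q$ corresponds to a path of length four between roots, and no edge of $H$ lies on more than two such paths. Hence $\sum_v(f(v^-)-\bar f)^2\le16\,\mathcal E$, where $\bar f$ is the mean over the roots. Together these bounds give $\sum_w(f(w)-\bar f)^2=O(2^r)\,\mathcal E$, which proves the claim.

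Take $\theta=\pi(1-\delta)/(j+1)$ with $\delta=K_1\sqrt p$. By (3), each new thread contributes a matrix whose eigenvalues are at least $-\theta/\delta$. Each vertex of $H$ meets at most two new threads. So the reduced matrix is at least
$$L_H-(\nu+2\theta/\delta)I.$$
Since $\theta\le\pi p/2$, we have $\nu+2\theta/\delta\le c\sqrt p$ for a large constant $K_1$ and small $p$. Therefore
$$\mu(G)\ge\nu=\frac{\pi^2p^2}4\left(1-O(\sqrt p)\right).\qquad ∎$$

## 3. Discussion and open problems

For small $p$, all three constructions put almost every vertex on a thread of length about $2/p$. They differ in how they hold the thread ends together. A theta graph uses two vertices of very high degree, at negligible cost. Our bounded-degree graphs spend a fraction of order $\sqrt p$ of the $m-n$ excess edges on this task, and Main Result 1.2 shows that a loss of this order is unavoidable.

The restriction $p<p_0$ comes from assumption (10) and the compactness argument in Lemma 2.3. In particular, we have not proved that the values of $\mu_*$ in the table are optimal for bounded degree.

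**Challenge 1.** *Determine $\mu_{\rm bd}(d)$ on the whole interval $2<d<3$. Is $\mu_{\rm bd}(2.5)=\mu_*(2.5)$?*

For degrees 2 and 3 we know the order of the correction to $\pi^2p^2/4$, but not its coefficient.

**Challenge 2.** *Find the infimum of the admissible constants $K$ in Main Result 1.3. By Main Result 1.2, it is at least $2\sqrt2$.*

Finally, Lemma 2.1 requires very large graphs.

**Challenge 3.** *Given $d$, find the smallest order from which Main Result 1.1 holds.*
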